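# ASYMPTOTICALLY OPTIMAL WINDOW SELECTION FOR PERIODIC KERNEL DENSITY ESTIMATES IN DIMENSION $\exp(o(n^{1/5}))$

Claude

*Autonomous unpublished manuscript*

A density on the $d$-dimensional unit cube is estimated from $n$ observations by a nonnegative periodic product kernel with one window per coordinate. A cross-validation rule based on medians is proposed for choosing all $d$ windows. For uniformly bounded densities that stay away from the uniform density, the rule is asymptotically optimal in the sense of Stone whenever $\log d=o(n^{1/5})$. No sparsity or smoothness is assumed. If this growth condition fails, no density estimate of any kind is asymptotically optimal for all such densities. When $\log(nd)$ is at most a small multiple of $n^{1/5}$, the rule also comes within a factor $1+\varepsilon$ of the best mean integrated squared error for every density $p$ with $\int p^2\le e^{nd}$, up to a remainder of order $\log(nd)\log\log(nd)/n$ that does not involve $p$. This range of $d$ and, for $d\ge n$, this remainder are sharp up to constants.

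*Key words and phrases.* Kernel density estimate, window selection, high dimension, cross-validation, median of means, oracle inequality.

**1. Introduction.** Consider a random sample $X_1,\dots,X_n$ from a square-integrable density $p$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, the unit cube with opposite faces identified. A kernel estimate of $p$ with a separate window for each coordinate has $d$ smoothing parameters. We ask how large $d$ can be if the sample is to choose these parameters as well as they could be chosen with knowledge of $p$.

Given a probability density $K$ on the line, put

$$k_a(x)=\sum_{i\in\mathbb Z}a^{-1}K((x+i)/a)\quad(0<a<\infty),\qquad k_\infty(x)=1 .$$

For a window $h=(h_1,\dots,h_d)\in(0,\infty]^d$, the estimate and its loss are

$$p_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad L_{nh}=\int(p_{nh}-p)^2,$$

where $K_h(x)=\prod_jk_{h_j}(x_j)$. Setting $h_j=\infty$ removes the $j$th coordinate from the estimate. The choice of $h$ therefore includes the choice of variables, and this is what makes the estimates useful when $d$ is large.

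Least squares cross-validation was introduced by Rudemo (1982) and Bowman (1984), and justified for smooth densities by Hall (1983). Stone (1984), working on $\mathbb R^d$, proved that it is *asymptotically optimal*: the ratio of its loss to $\inf_hL_{nh}$ tends to one almost surely. He assumed of $p$ only that it and its one-dimensional marginals are bounded. Oracle inequalities for kernel estimates were later obtained by Wegkamp (1999), Dalelane (2005), Goldenshluger and Lepski (2011), Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017), among others.

That work treats the dimension as fixed. Stone's proof passes through a set of windows whose size is polynomial in $n$, whereas even the crudest grid in $(0,\infty]^d$ has $2^d$ points. General results on selection and aggregation, such as those of Rigollet and Tsybakov (2007) and Birgé (2014), charge at least the logarithm of the number of candidates, divided by $n$. On such a grid the charge is at least of order $d/n$. Their bounds also depend on how large $p$ can be, and in high dimension $\sup p$ is typically exponential in $d$.

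We show that Stone's conclusion can be retained, for a modified rule, as long as $\log d=o(n^{1/5})$. This holds for all uniformly bounded densities that stay away from the uniform density, and for that class the growth condition is necessary. Thus the number of windows that can be tuned optimally exceeds every power of the sample size. If the comparison is with the best mean loss instead of the best realized loss, boundedness can be relaxed to $\int p^2\le e^{nd}$.

The proof has four parts. The variance of a product kernel estimate is multiplicative over coordinates, so a useful window treats only a few coordinates as appreciably nonuniform, whatever $p$ is. A dimension-free inequality bounds the supremum of $Ep_{nh}$ in terms of the mean loss, and takes the place of a bound on $p$. Medians give exponential error bounds in terms of this supremum, with no reference to the height of the kernel. Finally, an averaging argument over translations shows that, for bounded $p$, even an oracle who sees the sample gains little from the remaining coordinates.

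Several tools are borrowed. Medians of means go back to Nemirovsky and Yudin (1983), and were applied to estimator selection by Lerasle and Oliveira (2011). Their use in pairwise comparisons follows Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Comparing two windows through $K_h*K_{h'}$ is an idea of Goldenshluger and Lepski (2011). The frequency splitting in Lemma 2 is modeled on Nash (1958). The bound on the number of appreciably nonuniform coordinates is an elementary relative of the lemma of Chang (2002).

The results are stated in Section 2. The positive results are proved in Section 3, with three probabilistic lemmas deferred to Section 4. Section 5 contains the lower bounds.

**2. Statement of the main results.** The kernel $K$ is assumed to be a symmetric probability density that is Hölder continuous with exponent $\beta\in(0,1]$ and satisfies $K(x)=O(|x|^{-4})$ as $|x|\to\infty$. The normal, triangular and Epanechnikov kernels qualify. Write $\|\cdot\|$ for the $L^2$ norm, and set

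$$v(a)=\|k_a\|^2,\qquad V_h=\|K_h\|^2=\prod_jv(h_j),\qquad R_n=\inf_hEL_{nh}.$$

Unless otherwise indicated, $h$ ranges over all of $(0,\infty]^d$. Throughout, $n\ge3$.

The rule has one parameter $\eta\in(0,1)$. Let $s(h)$ be the number of $j$ with $v(h_j)\ge1+\eta^2$, and put $N=(nd)^{12/\beta}$. Let $H_n$ be the set of windows that have at most $\log^2n$ finite coordinates, each belonging to

$$\{a=e^{i/N}:\ i\in\mathbb Z,\ |i|\le N^2,\ v(a)\ge1+\eta^2\}.$$

So each coordinate is either removed or given a kernel that differs appreciably from the uniform one. For $h,h'\in H_n$ define

$$\lambda_h=4(s(h)+1)\log N,\qquad\lambda_{hh'}=\lambda_h+\lambda_{h'} .$$

Two windows $h,h'\in H_n$ are compared as follows. Let $m=\lfloor n/2\rfloor$, and let $p_{mh}$ be the estimate based on $X_1,\dots,X_m$. Let $G$ be the least odd integer with $G\ge2\lambda_{hh'}$. From the remaining observations form $G$ disjoint consecutive groups of size $\ell=\lfloor(n-m)/G\rfloor$. Average $p_{mh}-p_{mh'}$ over each group, and let $\mu_{hh'}$ be the median of the $G$ averages. (Put $\mu_{hh'}=0$ if $\ell=0$; this will not occur below.) Then

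$$T(h,h')=\int p_{nh}^2-\int p_{nh'}^2-2\mu_{hh'}$$

is a cross-validation estimate of $L_{nh}-L_{nh'}$. The selected window $\hat h=\hat h_n(\eta)$ is a minimizer over $h\in H_n$ of $\max_{h'\in H_n}T(h,h')$. The final estimate $p_{n\hat h}$ uses the whole sample.

Set

$$r_{nd}=\frac{\log(nd)\,\log\log(nd)}{n}.$$

THEOREM 1. *For every $\varepsilon>0$ there is an $\eta$, depending only on $\varepsilon$ and $K$, for which the following hold.*

(a) *There are positive constants $c$ and $C$, depending only on $\varepsilon$ and $K$, such that if $\log(nd)\le cn^{1/5}$ and $\int p^2\le e^{nd}$, then with probability at least $1-n^{-2}$,*
$$L_{n\hat h}\le(1+\varepsilon)R_n+Cr_{nd}.$$

(b) *For every $B\ge1$ there are positive constants $c$ and $C$, depending only on $\varepsilon$, $K$ and $B$, such that if $\log(nd)\le cn^{1/2}/\log^2n$ and $p\le B$, then with probability at least $1-n^{-2}$,*
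$$L_{n\hat h}\le(1+\varepsilon)\inf_hL_{nh}+Cr_{nd}.$$

For the asymptotic statement, let the $n$th sample come from a density $p^{(n)}$ on $\mathbb T^{d_n}$. The joint distribution of the different samples is arbitrary. Call the sequence $(p^{(n)})$ *separated* if $\liminf_n\|p^{(n)}-1\|>0$. Some such restriction is needed for ratios to make sense, since the optimal loss at the uniform density is zero.

THEOREM 2. *Let $(d_n)$ be a sequence of positive integers.*

(a) *Suppose that $\log d_n=o(n^{1/5})$. Then there is a sequence $\eta_n\to0$, depending only on $K$ and $(d_n)$, such that $\hat h=\hat h_n(\eta_n)$ satisfies*
$$\lim_n\big(L_{n\hat h}/\inf_hL_{nh}\big)=1\quad\text{with probability one}$$
*for every separated, uniformly bounded sequence of densities. Also $L_{n\hat h}/R_n\to1$ with probability one for every separated sequence with $\|p^{(n)}\|^2\le e^{nd_n}$.*

(b) *Suppose that $\limsup_nn^{-1/5}\log d_n>0$. Then for every $A\ge1$ and every sequence of estimates $\hat p_n$, of kernel type or not, there is a separated sequence with $1/2\le p^{(n)}\le2$ such that, for infinitely many $n$,*
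$$\Pr\Big(\|\hat p_n-p^{(n)}\|^2\ge A\max\big(R_n,\inf_hL_{nh}\big)\Big)\ge\tfrac14 .$$

The last theorem shows that the remainder and the range of dimensions in Theorem 1(a) have the right orders, even if $1+\varepsilon$ is replaced by a large constant.

THEOREM 3. *For every $A\ge1$ there are positive constants $c$, $\tau$ and $n_0$, depending only on $A$ and $K$, such that the following hold for $n\ge n_0$ and every estimate $\hat p$.*

(a) *If $n\le d\le\exp(n^{1/5})$, there is a density with $1/2\le p\le2$ and*
$$\Pr(\|\hat p-p\|^2\ge AR_n+cr_{nd})\ge\tfrac12 .$$

(b) *If $\log d\ge\tau n^{1/5}$, there is a density with $p\le n^2$ and*
$$\Pr(\|\hat p-p\|^2\ge AR_n+1)\ge\tfrac12 .$$

Hall, Racine and Li (2004) showed that, in fixed dimension, cross-validation smooths irrelevant variables out of a conditional density estimate. Liu, Lafferty and Wasserman (2007) select coordinatewise windows greedily, and obtain rates of convergence under sparsity and smoothness assumptions. Minimax rates for density estimation in growing dimension are given by McDonald (2017). For related questions in regression see Comminges and Dalalyan (2012) and Conn and Li (2019). The construction for Theorem 3(a) is of the kind used for sparse additive models by Raskutti, Wainwright and Yu (2012).

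The results here are statistical. The rule searches over subsets of coordinates, and no claim is made that it can be computed quickly.

**3. Proof of Theorem 1 and Theorem 2(a).** In this section and the next, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We assume that $\eta$ is below a small constant depending on $K$, and that $n\ge n_0(\eta,K)$. The hypotheses of Theorem 1 force the latter once their constants $c$ are small. We write $L_h$ for $L_{nh}$.

Let $\phi(u)=\int K(x)\cos(2\pi ux)\,dx$. Since $K$ is a density with finite variance,

$$|\phi(u)|\le\exp(-c\min(u^2,1)),\qquad1-\phi(u)\le Cu^2.\tag{1}$$

Nonnegativity and the tail bound on $K$ give

$$\max(1,\|K\|^2/a)\le v(a)\le\sup k_a\le C(1+1/a).\tag{2}$$

Also $v(a)\to1$ as $a\to\infty$, because $k_a(x)$ is a Riemann sum for $\int K$.

If $|\log\sigma|\le1$, the Hölder and tail bounds together give $|K(y)-\sigma K(\sigma y)|\le C|\log\sigma|^{\beta/3}(1+|y|)^{-2}$. The periodization of $a^{-1}(1+|x|/a)^{-2}$ has integral $2$ and supremum at most $C(1+1/a)$. Hence

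$$\|k_a-k_{a'}\|\le C|\log(a/a')|^{\beta/3}v(a)^{1/2}\quad\text{if }|\log(a/a')|\le1.\tag{3}$$

The Fourier coefficient of $K_h$ at $t\in\mathbb Z^d$ is $\phi_h(t)=\prod_j\phi(h_jt_j)$. Here a factor with $h_j=\infty$ is $1$ if $t_j=0$ and $0$ otherwise. Let $\rho(t)$ denote the Fourier coefficients of $p$, so that $|\rho(t)|\le1$. Set

$$p_h=K_h*p,\qquad e_h=p-p_h,\qquad J_h=\|e_h\|^2+V_h/n .$$

Then

$$V_h=\sum_t\phi_h(t)^2,\qquad\|e_h\|^2=\sum_t(1-\phi_h(t))^2|\rho(t)|^2,\qquad EL_h=J_h-\|p_h\|^2/n .$$

LEMMA 1. *Put $U_h=e^{-\eta^2s(h)/4}V_h$. There is an $M_0\ge2$, depending only on $K$, such that for all $h$ and all real $M\ge M_0$,*
$$\sum_{t\ne0}|\phi_h(t)|^{2M}\le CM^{-1/2}U_h .$$

PROOF. We first show that, for a constant $C_0$ and all $M\ge2$,

$$\sum_{i\ne0}|\phi(ai)|^{2M}\le C_0M^{-1/2}(v(a)-1).$$

Let $a_0=\min(1,\|K\|^2/2)$. By (1), the terms with $|ai|\ge a_0$ contribute at most $e^{-cM}(v(a)-1)$. Other terms exist only if $a<a_0$, and then $v(a)-1\ge c/a$ by (2). They contribute at most $\sum_{i\ne0}e^{-cMa^2i^2}\le C/(a\sqrt M)$. This proves the one-dimensional bound.

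Choose $M_0$ so that $\gamma=C_0M^{-1/2}\le1/2$ for $M\ge M_0$, and put $\alpha_j=v(h_j)-1$. The sum in the lemma is at most

$$\prod_j(1+\gamma\alpha_j)-1\le2\gamma\prod_j(1+\alpha_j/2),$$

as is seen by expanding the products. The ratio $(1+\alpha_j/2)/(1+\alpha_j)$ never exceeds $1$, and it is at most $1-\eta^2/4$ when $\alpha_j\ge\eta^2$. ∎

The next lemma replaces the assumption that $p$ is bounded. Set

$$b_{hh'}=\max\big(\sup p_h,\ \sup p_{h'},\ \|p\|^2\big).$$

LEMMA 2. *For all $h$ and $h'$,*
$$b_{hh'}-1\le C\big(n^{1/2}+e^{-\eta^2s(h)/5}n^{4/5}\big)(J_h+J_{h'}).$$

PROOF. Start from $\sup|p_h-1|\le\sum_{t\ne0}|\phi_h(t)\rho(t)|$. By the Schwarz inequality, the frequencies with $1-|\phi_h(t)|>1/M_0$ contribute at most

$$M_0V_h^{1/2}\|e_h\|\le M_0n^{1/2}J_h .$$

Every other $t\ne0$ lies in one of the shells $u/2<1-|\phi_h(t)|\le u$, where $u=2^{-i}/M_0$ and $i\ge0$. On such a shell $|\phi_h|^{2/u}\ge1/16$. By Lemma 1 with $M=1/u$, the shell therefore has at most $Cu^{1/2}U_h$ elements. Using either $|\rho|\le1$ or the Schwarz inequality, its contribution is at most

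$$C\min\big(u^{1/2}U_h,\ u^{-3/4}U_h^{1/2}\|e_h\|\big).$$

The two expressions agree when $u^{5/4}=\|e_h\|U_h^{-1/2}$. Summing the geometric series on each side of this point gives at most

$$CU_h^{4/5}\|e_h\|^{2/5}\le Ce^{-\eta^2s(h)/5}n^{4/5}J_h .$$

This proves the required bound for $\sup|p_h-1|$.

Since $p_{h'}=K_{h'}*p_h+K_{h'}*e_h$,

$$\sup p_{h'}\le\sup p_h+V_{h'}^{1/2}\|e_h\|\le\sup p_h+n^{1/2}(J_h+J_{h'}).$$

Finally, $\|p_h-1\|^2=\int p_h(p_h-1)\le\sup|p_h-1|$, so

$$\|p\|^2-1=\|p-1\|^2\le2\sup|p_h-1|+2J_h .\qquad∎$$

For any $h$, let $h^\circ$ be obtained by replacing $h_j$ with $\infty$ whenever $v(h_j)<1+2\eta^2$. For such $j$ and every $i\ne0$ we have $|\phi(h_ji)|\le\eta$, since $v(h_j)\ge1+2\phi(h_ji)^2$. Hence

$$|\phi_h(t)|\le\eta\quad\text{if }t_j\ne0\text{ for some }j\text{ with }h_j^\circ=\infty.\tag{4}$$

Put $J^*=\min_{h\in H_n}J_h$.

LEMMA 3. (i) *Suppose that $s(h^\circ)\le\log^2n$ and $\min_jh^\circ_j\ge e^{-N}$. Then there is an $h'\in H_n$, with the same infinite coordinates as $h^\circ$, such that*
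$$\big|J_{h^\circ}^{1/2}-J_{h'}^{1/2}\big|+\big|L_{h^\circ}^{1/2}-L_{h'}^{1/2}\big|\le3n^{-2}J_{h'}^{1/2}.$$

(ii) *If $\|p\|^2\le e^{nd}$, then $R_n\le J^*\le(1+C\eta)R_n+C/n$.*

PROOF. (i) Since $v(a)\to1$, the finite coordinates of $h^\circ$ are at most $e^N$. Round each to the nearest $e^{i/N}$ with $|i|\le N^2$, and call the result $h'$. By (3), each factor of the kernel changes by a relative amount at most $C(nd)^{-4}$ in $L^2$. Thus $h'\in H_n$, and

$$\|K_{h^\circ}-K_{h'}\|\le\big((1+C(nd)^{-4})^d-1\big)V_{h'}^{1/2}\le n^{-2}J_{h'}^{1/2}.$$

Convolution with a probability measure does not increase the $L^2$ norm, so (i) follows from the triangle inequality.

(ii) The first inequality is clear. For any $h$, Lemma 2 gives

$$J_h\le EL_h+b_{hh}/n\le EL_h+1/n+Cn^{-1/5}J_h .$$

By (4) and $V_{h^\circ}\le V_h$, we have $J_{h^\circ}\le(1-\eta)^{-2}J_h$. It remains to show that $J^*\le(1+C\eta)J_{h^\circ}+1/n$. When the hypotheses of (i) hold, this follows from (i).

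Otherwise we use the window $(\infty,\dots,\infty)\in H_n$, for which $J=\|p-1\|^2+1/n$. It suffices to check that $J_{h^\circ}\ge(1-\eta)^2\|p-1\|^2$. If some $h_j^\circ<e^{-N}$, then

$$J_{h^\circ}\ge\|K\|^2e^N/n\ge e^{nd}\ge\|p-1\|^2 .$$

If $s(h^\circ)>\log^2n$, then by Lemma 1 the number of $t\ne0$ with $|\phi_{h^\circ}(t)|>\eta$ is at most $C\eta^{-2M_0}U_{h^\circ}\le V_{h^\circ}/n$. Since $|\rho|\le1$,

$$J_{h^\circ}\ge(1-\eta)^2\big(\|p-1\|^2-V_{h^\circ}/n\big)+V_{h^\circ}/n\ge(1-\eta)^2\|p-1\|^2 .\qquad∎$$

We first analyze the rule under the following condition, in which $\zeta\ge0$ is a nonrandom number. The condition is verified at the end of the section.

CONDITION 1. For all $h,h'\in H_n$,
$$\lambda_{hh'}\le\eta^2n^{1/2}\qquad\text{and}\qquad\lambda_{hh'}b_{hh'}\le\eta^2n(J_h+J_{h'}+\zeta).$$

The next three lemmas are proved in Section 4.

LEMMA 4. *Under Condition 1, with probability at least $1-n^{-3}$,*
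$$|L_h-J_h|\le C\eta(J_h+\zeta)\quad\text{for all }h\in H_n .$$

LEMMA 5. *Under Condition 1, with probability at least $1-n^{-3}$,*
$$|T(h,h')-(L_h-L_{h'})|\le C\eta(J_h+J_{h'}+\zeta)\quad\text{for all }h,h'\in H_n .$$

LEMMA 6. *Suppose that $p\le B\le n$, and that Condition 1 holds with $B$ in place of $b_{hh'}$. Then with probability at least $1-2n^{-3}$,*
$$\inf_hL_h\ge R_n-C\eta(R_n+\zeta).$$

Note that $b_{hh'}\le B$ when $p\le B$. The hypothesis of Lemma 6 therefore implies Condition 1, and also that $\|p\|^2\le e^{nd}$.

Assume Condition 1 and $\|p\|^2\le e^{nd}$. On the events of Lemmas 4 and 5,

$$|T(h,h')-(J_h-J_{h'})|\le\gamma(J_h+J_{h'}+\zeta),\qquad\gamma=C\eta\le\tfrac12 .$$

Let $h^*\in H_n$ attain $J^*$. Then $\max_{h'}T(h^*,h')\le\gamma(2J^*+\zeta)$. By the definition of $\hat h$,

$$(1-\gamma)J_{\hat h}-(1+\gamma)J^*-\gamma\zeta\le T(\hat h,h^*)\le\gamma(2J^*+\zeta).$$

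Thus $J^*\le J_{\hat h}\le J^*+C\eta(J^*+\zeta)$. Condition 1 with $h=h'=h^*$ gives $1/n\le\eta^2(2J^*+\zeta)$, which absorbs the term $C/n$ in Lemma 3(ii). Applying Lemma 4 once more,

$$|L_{\hat h}-R_n|\le C\eta(R_n+\zeta).\tag{5}$$

Under the hypothesis of Lemma 6 it follows further that

$$L_{\hat h}\le(1+C\eta)\inf_hL_h+C\eta\zeta.\tag{6}$$

The total exceptional probability is at most $4n^{-3}\le n^{-2}$.

It remains to verify Condition 1. Put $D=\log(nd)$. For $h,h'\in H_n$ write $s=\max(s(h),s(h'))\le\log^2n$ and $J=J_h+J_{h'}$. Then $\lambda_{hh'}\le C(s+1)D$. So the first inequality of Condition 1 holds under the growth condition of either part of Theorem 1, provided its constant is small. It also holds for large $n$ if $D=o(n^{1/5})$ and $\eta$ is fixed.

Apply Lemma 2 with the window having the larger value of $s(\cdot)$ in the first position. Since $(s+1)e^{-\eta^2s/5}\le C\eta^{-2}$ and $(s+1)n^{1/2}\le Cn^{4/5}$,

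$$\lambda_{hh'}(b_{hh'}-1)\le C\eta^{-2}Dn^{-1/5}\cdot nJ.\tag{7}$$

Next, $(1+\eta^2)^s\le nJ$, so $s\le2\eta^{-2}\log(nJ)$. Use the inequality $D\log y\le\delta'y+D\log(D/\delta')$, valid for all $y,\delta'>0$. It shows that for each $\delta>0$ there is a constant $C_1=C_1(\eta,\delta,K)$ with

$$\lambda_{hh'}\le\delta nJ+C_1D\log D.\tag{8}$$

PROOF OF THEOREM 1. Choose $\eta$ so that $C\eta\le\varepsilon$ in (5) and (6).

For (a), take $Dn^{-1/5}$ so small that the right side of (7) is at most $\eta^2nJ/2$, and add (8) with $\delta=\eta^2/2$. Condition 1 then holds with $\zeta=C_1\eta^{-2}r_{nd}$, and (5) applies.

For (b), a small constant in the growth condition ensures $B\le n$. By (8) with $\delta=\eta^2/B$, the hypothesis of Lemma 6 holds with $\zeta=BC_1\eta^{-2}r_{nd}$. Now (6) applies. ∎

PROOF OF THEOREM 2(a). Fix a large integer $j$ and take $\eta=1/j$. If $\|p-1\|^2\ge1/j$, then $b_{hh'}-1\ge1/j$. Hence both $b_{hh'}$ and the number $B=j$ are at most $j^2(b_{hh'}-1)$.

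Since $Dn^{-1/5}\to0$, (7) shows that there is an $n_j$, depending only on $j$, $K$ and $(d_n)$, with the following property. For $n\ge n_j$ and every such $p$, Condition 1 holds with $\zeta=0$, and it also holds with $B=j$ in place of $b_{hh'}$.

Take the $n_j$ increasing, with $n_j\ge\max(j,n_0(1/j,K))$, and put $\eta_n=1/j$ for $n_j\le n<n_{j+1}$. For a separated sequence with $\|p^{(n)}\|^2\le e^{nd_n}$ and all large $n$, (5) holds with $\zeta=0$ and $\eta=\eta_n$, except with probability $n^{-2}$. The same is true of (6) for a separated, uniformly bounded sequence. The Borel–Cantelli lemma completes the proof. ∎

**4. Proof of Lemmas 4, 5 and 6.** Write $Pf=\int fp$, and let $P_n$ and $P_m$ be the empirical distributions of the first $n$ and first $m$ observations.

We use the inequality of Talagrand (1996), in the form given by Bousquet (2002) and Klein and Rio (2005). Let $Z=\sup_f|(P_n-P)f|$ over a countable class of functions with $|f|\le U$ and $Pf^2\le\sigma^2$. Then for every $\lambda>0$, with probability at least $1-2e^{-\lambda}$,

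$$|Z-EZ|\le C\Big(\sqrt{\lambda(\sigma^2+U\,EZ)/n}+U\lambda/n\Big).\tag{9}$$

The suprema below can be taken over countable classes by separability. For a single such function, Bernstein's inequality gives, with the same probability,

$$|(P_n-P)f|\le C\big(\sigma\sqrt{\lambda/n}+U\lambda/n\big).\tag{10}$$

Both inequalities also hold for $P_m$, since $m\ge n/3$.

There are at most $(3dN^2)^s\le N^{3s}$ windows in $H_n$ with $s$ finite coordinates. Therefore

$$\sum_{h\in H_n}e^{-\lambda_h}\le2N^{-4}.$$

For Lemmas 4 and 5 it is thus enough to treat a fixed pair $h,h'$, with exceptional probability at most $Ce^{-\lambda_{hh'}}$. Abbreviate

$$\lambda=\lambda_{hh'},\qquad b=b_{hh'},\qquad\bar J=J_h+J_{h'}+\zeta .$$

Condition 1 says that $1\le\lambda\le\eta^2n^{1/2}$ and $\lambda b/n\le\eta^2\bar J$.

Since $K_h$ is a symmetric probability density, the Jensen and Schwarz inequalities give, for $u\in L^2$,

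$$P(K_h*u)^2\le\int u^2p_h\le b\|u\|^2,\qquad\sup|K_h*u|\le(n\bar J)^{1/2}\|u\|.\tag{11}$$

The same bounds hold for $K_{h'}$. Observe that

$$p_h-p_{h'}=K_h*e_{h'}-K_{h'}*e_h .$$

So if $f$ is either $K_h*e_h$ or $p_h-p_{h'}$, then $Pf^2\le4b\bar J$ and $|f|\le2n^{1/2}\bar J$. By (10), except with probability $Ce^{-\lambda}$, both functions satisfy

$$|(P_n-P)f|+|(P_m-P)f|\le C\eta\bar J.\tag{12}$$

PROOF OF LEMMA 4. Take $h'=h$ and put $Z=\|p_{nh}-p_h\|$. Then

$$L_h=Z^2-2(P_n-P)(K_h*e_h)+\|e_h\|^2,$$

and the middle term is covered by (12).

We have $Z=\sup_{\|u\|\le1}|(P_n-P)(K_h*u)|$ and $EZ^2=(V_h-\|p_h\|^2)/n\le\bar J$. By (11), inequality (9) applies with $\sigma^2=b$ and $U=(n\bar J)^{1/2}$. It yields

$$|Z-EZ|\le C\Big(\sqrt{\lambda(b+n^{1/2}\bar J)/n}+\lambda\sqrt{\bar J/n}\Big)\le C\eta\bar J^{1/2}.$$

Integrating the tail bound (9) over all values of its parameter gives

$$\operatorname{Var}Z\le C(b+n^{1/2}\bar J)/n\le C\eta^2\bar J .$$

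Consequently $|Z^2-EZ^2|\le C\eta\bar J$. Finally, $EZ^2$ differs from $V_h/n$ by at most $b/n\le\eta^2\bar J$. ∎

PROOF OF LEMMA 5. Put $g=p_{mh}-p_{mh'}$. By the symmetry of the kernels, $Pg=P_m(p_h-p_{h'})$ and

$$T(h,h')-(L_h-L_{h'})=2(P_n-P_m)(p_h-p_{h'})-2(\mu_{hh'}-Pg).$$

The first term is covered by (12).

For the second, let $Q$ be the empirical distribution of an independent sample $Y_1,\dots,Y_\ell$ from $p$, and note that $\ell\ge cn/\lambda$. Define the seminorm

$$\Delta(f)=E_Y|(Q-P)f|,$$

where the expectation is over the $Y_i$ only. Given $X_1,\dots,X_m$, the $G$ group averages of $g$ are independent. Each differs from $Pg$ by more than $20\Delta(g)$ with probability at most $1/20$. Hence

$$\Pr\big(|\mu_{hh'}-Pg|>20\Delta(g)\big)\le2^G20^{-G/2}\le e^{-\lambda}.$$

It remains to show that $\Delta(g)\le C\eta\bar J$, except with probability $Ce^{-\lambda}$. First,

$$\Delta(p_h-p_{h'})\le(4b\bar J/\ell)^{1/2}\le C\eta\bar J .$$

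By symmetry between $h$ and $h'$, we need only treat $Z=\Delta(p_{mh}-p_h)$.

The variable $(Q-P)(p_{mh}-p_h)$ is the average of $\ell m$ orthogonal terms, the doubly centered versions of $K_h(Y_i-X_j)$. Each has second moment at most $\int p\,(K_h^2*p)\le V_h\|p\|^2$. Therefore

$$EZ\le\Big(\frac{V_hb}{\ell m}\Big)^{1/2}\le C\Big(\frac{\lambda b\bar J}{n}\Big)^{1/2}\le C\eta\bar J.\tag{13}$$

To obtain concentration we write $Z$ as a supremum. For a function $\omega(Y_1,\dots,Y_\ell)$ with $|\omega|\le1$, set

$$\psi_i(y)=E(\omega\mid Y_i=y)-E\omega,\qquad\psi=\frac1\ell\sum_{i=1}^\ell\psi_i .$$

Then $E_Y[\omega\,(Q-P)f]=P(\psi f)$ and $|\psi|\le2$. The variables $\psi_i(Y_i)$ are the projections of $\omega$ onto mutually orthogonal subspaces. Hence $\sum_iP\psi_i^2\le1$, and so $P\psi^2\le1/\ell$. Taking the supremum over $\omega$,

$$Z=\sup_\omega\big|P\big(\psi\,(p_{mh}-p_h)\big)\big|=\sup_\omega\big|(P_m-P)\big(K_h*(\psi p)\big)\big| .$$

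The functions in this supremum satisfy $|K_h*(\psi p)|\le2p_h\le2b$. By the Schwarz inequality, $(K_h*(\psi p))^2\le p_h\cdot\big(K_h*(\psi^2p)\big)$. Thus

$$P\big(K_h*(\psi p)\big)^2\le b\int\psi^2p\,p_h\le b^2/\ell .$$

Apply (9) with $U=2b$ and $\sigma^2=b^2/\ell\le C\lambda b^2/n$. Together with (13) this gives, except with probability $2e^{-\lambda}$,

$$Z\le2EZ+C\lambda b/n\le C\eta\bar J .\qquad∎$$

In Lemma 6 the window may have any number of nearly uniform coordinates, chosen after the sample is seen. There are too many such windows for a union bound. We use instead the fact that every $K_h$ is an average of translations.

PROOF OF LEMMA 6. For $S\subset\{1,\dots,d\}$, let $p_S$ be the marginal density of the coordinates in $S$, regarded as a function on $\mathbb T^d$. Put

$$u_S=p-p_S,\qquad F_S(z)=(P_n-P)\,u_S(\cdot+z),\qquad q_S=4(|S|+1)\log N .$$

For each $z$ we have $|u_S|\le B$ and $Pu_S^2(\cdot+z)\le B\|u_S\|^2$. Write $q=q_S$. Integration of (10) gives

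$$\big(E|F_S(z)|^q\big)^{1/q}\le C\big(\|u_S\|\sqrt{qB/n}+qB/n\big).$$

By Fubini's theorem and Markov's inequality, except with probability $e^{-q}$,

$$\Big(\int|F_S(z)|^qdz\Big)^{1/q}\le C\big(\|u_S\|\sqrt{qB/n}+qB/n\big).\tag{14}$$

Since $\sum_Se^{-q_S}\le2N^{-4}\le n^{-3}$, we may assume that (14) holds for every $S$ and that the conclusion of Lemma 4 holds. Now let $h$ be arbitrary.

Suppose first that $V_h\ge4Bn$. By nonnegativity, $\|p_{nh}\|^2\ge V_h/n\ge4B$, while $\|p\|^2\le B$. Hence $L_h\ge B\ge\|p-1\|^2\ge R_n$.

Suppose instead that $V_h<4Bn\le4n^2$. Then $s(h^\circ)\le2\eta^{-2}\log(4n^2)\le\log^2n$, and $\min_jh_j^\circ\ge e^{-N}$ by (2). Let $h'\in H_n$ be given by Lemma 3(i), and let $S$ be its set of finite coordinates. Then $q=q_S=\lambda_{h'}$. Also $\|u_S\|^2\le J_{h'}$, because $p_{h'}$ depends only on the coordinates in $S$.

The functions $p_{nh^\circ}$ and $p_S$ are the orthogonal projections of $p_{nh}$ and $p$ onto the functions of those coordinates. Consequently

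$$L_h=\|p_{nh^\circ}-p_S\|^2+\|p_{nh}-p_{nh^\circ}-u_S\|^2\ge L_{h^\circ}-2\int p_{nh}u_S .$$

Moreover,

$$\int p_{nh}u_S=\int p_hu_S+\int K_h(z)F_S(z)\,dz .$$

By Parseval's identity and (4), the first integral on the right is at most $\eta\|u_S\|^2$.

For the second, interpolation between $L^1$ and $L^2$ shows that the $L^{q/(q-1)}$ norm of $K_h$ is at most $V_h^{1/q}\le C$. Hölder's inequality, (14) and the hypothesis $qB/n\le\eta^2(2J_{h'}+\zeta)$ then bound the second integral by $C\eta(J_{h'}+\zeta)$.

Combining these bounds with Lemma 3(i) and Lemma 4,

$$L_h\ge L_{h^\circ}-C\eta(J_{h'}+\zeta)\ge J_{h'}-C\eta(J_{h'}+\zeta).$$

Since $J_{h'}\ge R_n$ and $C\eta\le1$, the lemma follows. ∎

**5. Proof of Theorem 2(b) and Theorem 3.** We use the following form of Fano's inequality. Let $f_1,\dots,f_\nu$ be densities, with $\nu\ge16$ and $\|f_i-f_j\|^2\ge4\delta$ for $i\ne j$. Suppose that, for some density $f_0$,

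$$n\int(f_i-f_0)^2/f_0\le\tfrac14\log\nu\quad\text{for all }i .$$

Then for every estimate $\hat p$ there is an $i$ such that, when sampling from $f_i$,

$$\Pr(\|\hat p-f_i\|^2\ge\delta)\ge\tfrac12.\tag{15}$$

Indeed, the hypothesis bounds the information in the sample about a uniformly distributed index by $\frac14\log\nu$. Every test therefore errs with average probability at least $\frac34-\log2/\log\nu\ge\frac12$.

PROOF OF THEOREM 3(a). Fix $a$ so small that $A(1-\phi(a))^2\le1/16$ and $v(a)\ge2$. With $D=\log(nd)$, put

$$s=\lfloor\log D/\log v(a)\rfloor,\qquad\theta^2=\frac{\log d}{8n}.$$

Form $s$ disjoint groups of $g=\lfloor d/s\rfloor$ coordinates. For a set $S$ containing one coordinate from each group, let

$$f_S(x)=1+\theta\sum_{j\in S}\cos2\pi x_j .$$

For large $n$ we have $s\theta\le1/2$, so $1/2\le f_S\le2$.

At most $2^sg^{s/2}$ of these $g^s$ sets differ from a given one in fewer than $s/2$ groups. A greedy choice therefore gives $\nu\ge(g/4)^{s/2}\ge d^{s/4}$ sets, any two of which differ in at least $s/2$ groups. For these,

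$$\|f_S-f_{S'}\|^2\ge s\theta^2/2,\qquad n\|f_S-1\|^2=\tfrac1{16}s\log d\le\tfrac14\log\nu .$$

Thus (15) holds with $\delta=s\theta^2/8$.

On the other hand, the window equal to $a$ on $S$ and to $\infty$ elsewhere shows that, under $f_S$,

$$R_n\le\tfrac12s\theta^2(1-\phi(a))^2+v(a)^s/n .$$

Here $v(a)^s/n\le D/n\le16\theta^2$, since $d\ge n$. For large $n$ we have $s\ge512A$, and then $AR_n\le s\theta^2/16$. So $\delta\ge AR_n+s\theta^2/16$, and $s\theta^2$ is at least a constant multiple of $r_{nd}$. ∎

The two remaining assertions rest on a common construction. Suppose that $\log d\ge\tau n^{1/5}$, where $\tau>0$ is fixed and $n$ is large. Put $\theta^2=\tau n^{-4/5}/4$. Given a smooth density $f$ on $\mathbb T$ with $n\|f''\|^2\ge1$, let $f_0(x)=f(x_1)$ and

$$f_i(x)=f(x_1)(1+\theta\cos2\pi x_{i+1}),\qquad1\le i\le d-1 .$$

Then $\|f_i-f_j\|^2=\theta^2\|f\|^2$ for distinct $i,j\ge1$, and

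$$n\int(f_i-f_0)^2/f_0=n\theta^2/2\le\tfrac14\log(d-1).$$

So (15) holds with $\delta=\theta^2\|f\|^2/4$.

Under $f_i$, use the window with $h_1=(n\|f''\|^2)^{-1/5}\le1$, with $h_{i+1}=a$, and with all other coordinates infinite. By (1) and (2),

$$EL_{nh}\le Ch_1^4\|f''\|^2+\theta^2(1-\phi(a))^2\|f\|^2+\frac{Cv(a)}{nh_1},$$

where $C$ depends only on $K$. Hence

$$\frac{EL_{nh}}{\delta}\le4(1-\phi(a))^2+\frac{Cv(a)\|f''\|^{2/5}}{\tau\|f\|^2}.\tag{16}$$

Fix $a$ so that the first term on the right is at most $1/(8A)$.

PROOF OF THEOREM 3(b). Take $f(x)=nw(nx)$ for $0\le x<1$, where $w$ is a fixed smooth density on the line with compact support in $(0,1)$. Then $\|f''\|^{2/5}/\|f\|^2$ does not depend on $n$. For large enough $\tau$, (16) gives $AR_n\le\delta/4$. Also $\delta$ is a constant multiple of $n^{1/5}$. So for large $n$ we have $\delta\ge AR_n+1$ and $f_i\le n^2$, and (15) gives the result. ∎

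PROOF OF THEOREM 2(b). There is a $\tau>0$ such that $\log d_n\ge\tau n^{1/5}$ for infinitely many $n$. Take $f(x)=1+\alpha\cos2\pi x$, with $\alpha\in(0,1/4]$ fixed so small that the right side of (16) is at most $1/(4A)$. For large $n$ in this subsequence, let $p^{(n)}$ be the density $f_i$ supplied by (15). For all other $n$, let $p^{(n)}(x)=f(x_1)$.

The sequence takes values in $[1/2,2]$. It is separated, since $\|p^{(n)}-1\|\ge\|f-1\|>0$. Along the subsequence, $AR_n\le\delta$, and Markov's inequality gives $A\inf_hL_{nh}\le\delta$ with probability at least $3/4$. The loss of $\hat p_n$ is at least $\delta$ with probability at least $1/2$. Both events therefore occur together with probability at least $1/4$. ∎
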